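\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{assumption}{Assumption}

\def \bE {\mathbb{E}}
\def \bP {\mathbb{P}}
\def \bR {\mathbb{R}}
\def \mF {\mathcal{F}}
\def \mG {\mathcal{G}}
\def \mP {\mathcal{P}}
\def \conv {\operatorname{conv}}
\def \dist {\operatorname{dist}}
\def \vol {\operatorname{vol}}
\def \hd {\operatorname{hd}}
\def \GoalVio {\textbf{GoalVio}}
\def \Reward {\textbf{Reward}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Online Nonconvex Decision Making without Feasibility Slack: Near-Optimal Violation in Every Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Online Nonconvex Decision Making without Feasibility Slack}
\institute{}
\maketitle

\begin{abstract}
We consider online decisions that are drawn from nonconvex local sets, coupled by a convex long-term constraint, and produced by one call per period to an approximate optimization oracle. Existing guarantees give $O(\sqrt T)$ constraint violation and require a constant feasibility slack that exceeds the oracle error. We show that, in random order, no slack is needed and the violation can be polylogarithmic in $T$. Suppose only that the convex hull of each local set meets the goal set. Given an $\alpha$-approximate oracle and any $\epsilon\in(0,1]$, our algorithm earns a $(1-\epsilon)\alpha$ fraction of the offline optimum with violation $O(W\log^2T/(\alpha\epsilon))$. Here $W$ is a Gaussian width determined by the norm and the possible impacts of a decision. It is at most the dimension $m$ in every norm, and it is $O(\sqrt{s\log m})$ in the $\ell_\infty$-norm when each decision affects $s$ constraints. We also prove a converse for every norm and every symmetric convex set of impacts: an online algorithm that earns a $1-\epsilon$ fraction of the optimum has worst-case violation $\Omega(W/(\epsilon\log^{9/2}(2m)))$, even if it sees each local set in full.
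\end{abstract}

\section{Introduction}\label{sec:intro}
A platform that assigns tasks or displays assortments solves a combinatorial problem for each request, usually only approximately. Its commitments, however, concern totals: workers should end up with equal loads, and products should receive their promised exposure \cite{lodi,barre}. Such commitments often leave no margin. Equal workload is a system of equations, and exposure contracts may sell every available slot. The platform would like to know how closely it can honor them, and how much reward it must give up to do so.

We study this question in the model of Chen, G\"unl\"uk, Lodi and Wang \cite{chen}. In each period $t=1,\dots,T$, a compact and possibly nonconvex set $\Omega_t$ arrives, and an irrevocable decision $(r_t,x_t,y_t)\in\Omega_t$ is taken. The decision has reward $r_t$, local variables $x_t$, and long-term impact $y_t\in\bR^m$. Given a closed convex goal set $\Psi$, the offline problem is
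\begin{equation}\label{offline}
\begin{aligned}
z^*=\max\quad&\sum_{t=1}^T r_t\\
\text{s.t.}\quad&(r_t,x_t,y_t)\in\Omega_t,\quad t=1,\dots,T,\\
&\sum_{t=1}^T y_t\in T\Psi.
\end{aligned}
\end{equation}
The online algorithm has no description of $\Omega_t$. It posts a price $p_t$ and implements the answer of an oracle that approximately maximizes $r-\ip{p_t}{y}$ over $\Omega_t$.

Chen et al.\ assume that each $\conv(\Omega_t)$ contains a point whose impact lies at depth $\underline d$ inside $\Psi$, and that the oracle errs by at most $\delta_++\delta_\times\|p_t\|_*$. They obtain $O(\sqrt T)$ violation when $\underline d-\delta_\times=\Omega(1)$, and they show that linear violation can be forced when $\delta_\times>\underline d$. Both commitments described above have $\underline d=0$.

We determine, up to logarithmic factors, the best trade-off between reward and violation in random order when no slack is assumed. Giving up a fraction $\epsilon$ of the reward reduces the worst-case violation to
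\[
\widetilde\Theta(W/\epsilon),
\]
where the width $W$ agrees, up to logarithms, with the hereditary discrepancy of the possible impacts. The upper bound (Theorem~\ref{thm:main}) needs one call per period to any constant-factor oracle. The lower bound (Theorem~\ref{thm:lower}) holds for all online algorithms. Thus oracle access costs only the approximation ratio in reward, and essentially nothing in long-term feasibility.

\section{Problem Setting and Related Work}\label{sec:prob}

\subsection{Performance Metrics}
Fix a norm $\|\cdot\|$ on $\bR^m$, with dual norm $\|\cdot\|_*$ and induced distance $\dist$. As in \cite{agrawal,chen}, an algorithm is evaluated by
\[
\Reward:=\sum_{t=1}^Tr_t,\qquad \GoalVio:=\dist\Big(\sum_{t=1}^Ty_t,\,T\Psi\Big).
\]
The reward benchmark is the value $z_R\ge z^*$ of \eqref{offline} with every $\Omega_t$ replaced by $\conv(\Omega_t)$. We assume $T\ge3$ and write $L:=\ln T$, $a_+:=\max\{a,0\}$ and $a_-:=\max\{-a,0\}$. In our results, $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants only.

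\subsection{Problem Setting}
\paragraph{Goal set.} We use the class of goal sets from \cite{chen}.
\begin{assumption}\label{as:goal}
$\Psi=Q+C$ for a nonempty compact convex set $Q$ and a closed convex cone $C$.
\end{assumption}
Let $C^\circ$ be the polar cone of $C$. For $p\in C^\circ$, the support function of $\Psi$ is $h_\Psi(p)=\max_{v\in Q}\ip pv$.

\paragraph{Regularity assumptions.} Let $U$ be an origin-symmetric convex body, which we call the \emph{impact set}. We scale the norm so that $\max_{u\in U}\|u\|=1$.
\begin{assumption}\label{as:reg}
The following hold for every $t$:
\begin{enumerate}
\item \textit{Boundedness.} $r\in[0,1]$ and $y-v\in U$ for all $(r,x,y)\in\Omega_t$ and $v\in Q$.
\item \textit{Local feasibility.} Some $(\tilde r_t,\tilde x_t,\tilde y_t)\in\conv(\Omega_t)$ has $\tilde y_t\in\Psi$.
\end{enumerate}
\end{assumption}
The second condition is the strong feasibility condition of \cite{chen} with $\underline d=0$. It allows $\Psi$ to be a single point, and it allows every actual decision to miss $\Psi$.

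\paragraph{Width.} Fix a positive definite matrix $\Sigma$ with $u^\top\Sigma^{-1}u\le1$ for all $u\in U$, and let
\[
g\sim N(0,\Sigma),\qquad W:=\bE_g\|g\|.
\]
Any upper bound on $\bE_g\|g\|$ may serve as $W$ in the algorithm. Let $W(U)$ be the infimum of $\bE_g\|g\|$ over all admissible $\Sigma$. Our scaling gives $W(U)\ge\sqrt{2/\pi}$. Table~\ref{tab:width} lists some upper bounds. The first follows from John's theorem, and the others use multiples of the identity matrix.

\begin{table}[tb]\centering
\caption{Widths of some impact sets.}\label{tab:width}
\begin{tabular}{@{}l@{\qquad}l@{\qquad}l@{}}\toprule
Norm & Impact set $U$ & Bound on $W(U)$\\\midrule
arbitrary & $\|u\|\le1$ & $m$\\
$\ell_2$ & $\|u\|_2\le1$ & $\sqrt m$\\
$\ell_\infty$ & $\|u\|_\infty\le1$ & $\sqrt{2m\ln(2m)}$\\
$\ell_\infty$ & $\|u\|_\infty\le1$, $\|u\|_2^2\le s$ & $\sqrt{2s\ln(2m)}$\\\bottomrule
\end{tabular}
\end{table}

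\paragraph{Approximate local optimization oracles.} For $p\in C^\circ$, define
\[
\ell_t(p):=h_\Psi(p)+\max_{(r,x,y)\in\Omega_t}\{r-\ip py\}.
\]
This is the contribution of period $t$ to the Lagrangian dual of \eqref{offline}. It is nonnegative by Assumption~\ref{as:reg}, so errors can be measured relative to it.
\begin{assumption}\label{as:oracle}
There are $\alpha\in(0,1]$ and $\delta_+\in[0,T]$ such that, for every $p_t\in C^\circ$, the oracle $O_t(p_t;\Omega_t)$ returns $(r_t,x_t,y_t)\in\Omega_t$ with
\begin{equation}\label{eq:oracle}
h_\Psi(p_t)+r_t-\ip{p_t}{y_t}\ \ge\ \alpha\,\ell_t(p_t)-\delta_+.
\end{equation}
The answer may depend arbitrarily on the arrivals and prices up to time $t$, and on a random seed that is independent of the arrival order.
\end{assumption}

\begin{remark}\label{rem:oracle}
Suppose that $0\in\Psi$ and that the priced subproblem has a nonnegative optimum, as it does when a void action exists. Then every $\alpha$-approximation algorithm for the subproblem satisfies \eqref{eq:oracle} with $\delta_+=0$. The setting of \cite{chen} is also covered. There, $\Psi$ contains the ball of radius $\underline d$ around $\tilde y_t$, so $\ell_t(p)\ge\underline d\|p\|_*$. An error of at most $\delta_++\delta_\times\|p\|_*$ with $\delta_\times<\underline d$ therefore gives \eqref{eq:oracle} with $\alpha=1-\delta_\times/\underline d$. Our bounds depend on this ratio, and not on the difference $\underline d-\delta_\times$.
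\end{remark}

\subsection{Related Work}
For packing constraints in random order, a $1-\epsilon$ fraction of the optimum is attainable once the budgets are $\Omega(\log m/\epsilon^2)$ \cite{kesselheim,gupta}, and the dependence on $\epsilon$ is optimal \cite{kleinberg}. These results rely on nonnegative consumption. For general convex goals, Agrawal and Devanur \cite{agrawal} obtain regret and violation of order $\sqrt T$ using exact local optimization. For linear constraints of mixed sign, Chiefari et al.\ \cite{chiefari} obtain violation $\widetilde O(m^2\sqrt T)$ divided by a Slater margin. The utility--backlog trade-off in stochastic networks \cite{huang} has the same $1/\epsilon$ form as ours, but its constants also depend on a Slater margin. Slater's condition has been removed for a return-on-spend constraint \cite{feng} and in constrained online convex optimization \cite{sinha,yu}, with bounds of order $\sqrt T$ up to logarithms.

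Without rewards, and with explicitly given local sets, our problem belongs to online discrepancy theory. Polylogarithmic bounds are known for $\Omega_t=\{\pm a_t\}$ under independent arrivals \cite{bansal} and against oblivious adversaries \cite{alweiss,kulkarni}. Halpern et al.\ \cite{halpern} treat general sets whose convex hulls contain the origin. These algorithms control every prefix, which ours does not. However, they inspect the set before choosing from it, and they do not compete with an offline reward. The relation between $W(U)$ and hereditary discrepancy is due to Dadush et al.\ \cite{dadush}, who build on Banaszczyk's theorem \cite{banaszczyk}.

Several of our tools come from online learning. We use the mean of a Gaussian-perturbed leader \cite{kalai,abernethy14}, whose multiplicative stability is known to yield first-order regret bounds \cite{abernethy19}. Comparing leaders under a shift of the perturbation is an idea from nonconvex online learning \cite{suggala}. Mean widths also govern recent small-loss bounds \cite{sakaue} and Steiner-point methods for minimizing a fixed convex function \cite{martinez,loginov}. We separate the direction of the price from its scale as in \cite{cutkosky}, and we update the scale multiplicatively as in \cite{feng,sinha}. Deriving martingale inequalities from regret inequalities follows \cite{rakhlin}. The main new ingredient is to treat past oracle answers as a supply of corrections that shrinks over time. We prove that the arrivals still to come can deliver these corrections, with an error that depends only on $W$ and $\log T$ for fixed $\alpha\epsilon$.

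\section{A Primal-Dual Framework}\label{sec:alg}

\subsection{Past Decisions as a Substitute for Slack}
At time $t$, the algorithm pairs the impact $y_t$ with a point $v_t\in\arg\max_{v\in Q}\ip{p_t}v$. Let
\[
u_t:=y_t-v_t\in U,\qquad w_t:=\sum_{j\le t}u_j,\qquad \mP:=\{q\in C^\circ:\|q\|_*\le1\}.
\]
Since $\sum_tv_t+C\subseteq T\Psi$, we have
\begin{equation}\label{eq:vio}
\GoalVio\le\dist(w_T,C)=\max_{q\in\mP}\ip q{w_T}.
\end{equation}
For $q\in C^\circ$, define the \emph{directional slack}
\[
s_t(q):=h_\Psi(q)-\min_{(r,x,y)\in\Omega_t}\ip qy.
\]
Assumption~\ref{as:reg} gives $0\le s_t\le\ell_t$. Because $s_t$ is nonnegative, it also satisfies
\begin{equation}\label{eq:cert}
s_t(q)\ge\ip q{y-v}_-\qquad\text{for all }(r,x,y)\in\conv(\Omega_t),\ v\in Q.
\end{equation}
Thus every oracle answer certifies some slack in all directions at once. Roughly speaking, the impacts can fluctuate along $q$ only if there is slack along $q$ with which to correct the fluctuation.

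To use these certificates, let $n_t:=T-t+1$ and define
\[
\omega_{j,t}:=\frac{n_t(n_t+1)}{n_j(n_j+1)},\qquad H_t(q):=\sum_{j<t}\omega_{j,t}\ip q{u_j}_-.
\]
A telescoping sum gives $\sum_{j<t}\omega_{j,t}\le n_t$, so $0\le H_t\le n_t$ on $\mP$. We regard $H_t(q)$ as a conservative estimate of the total slack along $q$ in the remaining $n_t$ periods.

\subsection{A Smoothed Column Generation Algorithm}
Given $\epsilon\in(0,1]$, set
\begin{equation}\label{eq:par}
\eta:=\frac{\alpha\epsilon}{45},\qquad \theta:=\frac{\eta}{1+2\eta},\qquad R:=\frac{8\sqrt L}{\eta},\qquad \Gamma:=3RW+\frac{7L}{\eta},
\end{equation}
and let $G_t(q):=\ip q{w_{t-1}}-5\eta H_t(q)$. By the minimax theorem, for every $z\in\bR^m$,
\begin{equation}\label{eq:master}
\max_{q\in\mP}\{G_t(q)+\ip qz\}
=\min_{0\le\lambda_j\le5\eta\omega_{j,t}}\dist\Big(w_{t-1}+z+\sum_{j<t}\lambda_ju_j,\ C\Big).
\end{equation}
The right-hand side is a restricted master problem whose columns are the past oracle answers. It measures the violation that would remain if a small fraction of each past decision could be repeated. Algorithm~\ref{alg} takes the direction $q_t$ of its price to be the dual solution of this problem, averaged over $z=Rg$. A separate scalar $M_t>0$ sets the weight of feasibility against reward.

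\begin{algorithm}[tb]
\caption{A Smoothed Online Column Generation Algorithm for Problem \eqref{offline}}\label{alg}
\begin{algorithmic}
\State Initialize $w_0=0$ and $M_0=1/T$
\For{$t=1,\dots,T$}
\State Compute the direction $q_t=\bE_g\big[\arg\max_{q\in\mP}\{G_t(q)+R\ip qg\}\big]$
\State Set $c_t=(10\eta H_t(q_t)-\Gamma)/n_t$ and $\Lambda_t=e^{\eta c_t}M_{t-1}$
\State Post $p_t=\eta\Lambda_tq_t$ and implement $(r_t,x_t,y_t)\leftarrow O_t(p_t;\Omega_t)$
\State Choose $v_t\in\arg\max_{v\in Q}\ip{p_t}v$ by a fixed rule
\State Set $u_t=y_t-v_t$, $w_t=w_{t-1}+u_t$, and $M_t=\Lambda_t(1+\eta\ip{q_t}{u_t})$
\EndFor
\end{algorithmic}
\end{algorithm}

The algorithm is deterministic, and it never reads the rewards. Unlike the method of \cite{chen}, it needs to know $T$ and a valid value of $\alpha$.

\begin{remark}
The expectation can be replaced by sampling. Let $\phi_t(z)$ be the value of \eqref{eq:master}. Gaussian integration by parts gives
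\[
\Sigma^{1/2}q_t=\bE_g\big[R^{-1}(\phi_t(Rg)-\phi_t(0))\,\Sigma^{-1/2}g\big].
\]
Since $|\phi_t(Rg)-\phi_t(0)|\le R\|g\|$, the integrand has second moment $O(mW^2)$. Averaging $\mathrm{poly}(m,W,T)$ samples and projecting therefore yields $q\in\mP$ with $\|\Sigma^{1/2}(q-q_t)\|_2\le1/T$, except with probability $T^{-4}$. Replacing $q_t$ by $q$ changes inner products with points of $U$ by at most $1/T$. This adds $O(1)$ to the bound of Lemma~\ref{lem:vio}, which is the only place where the formula for $q_t$ is used. Hence each period takes one oracle call and polynomially many explicit convex programs.
\end{remark}

\section{Primal Performance Analysis}\label{sec:analysis}
Assumptions \ref{as:goal}--\ref{as:oracle} are in force throughout this section. The proofs are in Appendix~\ref{apd:proofs}.

\subsection{Guarantees on Long-Term Constraint Violation}
We first show that the violation can be large only if the scale of the price becomes exponentially large.

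\begin{lemma}\label{lem:vio}
For every arrival order, Algorithm~\ref{alg} satisfies
\[
\GoalVio\le\theta^{-1}\ln(M_T/M_0)+5\Gamma L.
\]
\end{lemma}

\subsection{Reward and Violation under Uniform Random Permutation}
Now let $\Omega_t=Z_{\pi(t)}$, where $Z_1,\dots,Z_T$ are arbitrary unknown sets and $\pi$ is a uniformly random permutation. Fix an optimal solution of the convexified problem on $Z_1,\dots,Z_T$, and choose $v^*\in Q$ such that its average impact lies in $v^*+C$. Let $r^*_t$ and $y^*_t$ be the reward and impact that it assigns to $Z_{\pi(t)}$, and put
\[
u^*_t:=y^*_t-v^*\in U,\qquad S_t(q):=\sum_{\tau\ge t}s_\tau(q).
\]
The next lemma says that the remaining slack $S_t$ is as large as the past answers suggest. It also says that a small fraction of $S_t$ absorbs the sampling error of the optimal solution.

\begin{lemma}\label{lem:sample}
With probability at least $1-T^{-3}$, for all $t$ and all $q\in\mP$,
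\begin{align}
H_t(q)&\le4S_t(q)+8(RW+6L),\label{eq:good1}\\
\sum_{\tau\ge t}\ip q{u^*_\tau}&\le5\eta S_t(q)+RW+6L/\eta.\label{eq:good2}
\end{align}
\end{lemma}

These inequalities yield a single supermartingale that bounds the reward from below and $M_T$ from above. This gives our main result.

\begin{theorem}\label{thm:main}
Let $\epsilon\in(0,1]$ and
\[
V:=\frac{(W+\sqrt{\ln T})\ln^{3/2}T}{\alpha\epsilon}.
\]
Under uniform random permutation, Algorithm~\ref{alg} achieves
\[
\bE[\Reward]\ge(1-\epsilon)\alpha z_R-\delta_+T-2/T,
\]
and $\GoalVio=O(V)$ holds both in expectation and with probability at least $1-2T^{-3}$. Moreover, $\GoalVio\le\alpha\epsilon T/4+O(V)$ for every arrival order.
\end{theorem}

For constant $\alpha$ and $\epsilon$, the violation is $O(W\log^2T)$. By Remark~\ref{rem:oracle}, the choice $\epsilon=T^{-1/2}$ recovers both guarantees of \cite{chen} up to logarithmic factors, with no lower bound on $\underline d$.

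As an illustration, consider assortments of at most $s$ products, with required display frequencies $f\in[0,1]^m$ and the $\ell_\infty$-norm \cite{barre,chen}. Here $Q=\{f\}$ and $\|y-f\|_2^2\le2s$. Local feasibility holds whenever $\sum_if_i\le s$, including the case of equality. Theorem~\ref{thm:main} bounds the shortfall of every product by $O(\sqrt{s\log m}\,\log^2T/(\alpha\epsilon))$.

When some slack is present, the violation can be removed by tightening the goal. An $O(\sqrt T)$ bound permits this only when the total slack $\underline dT$ is of order $\sqrt T$. Theorem~\ref{thm:main} needs much less, and it gives an analogue of the large-budget packing results for constraints of mixed sign.

\begin{corollary}\label{cor:hard}
Let $\Psi=\{y:y\le b\}$ with $Q=\{b\}$ and the $\ell_\infty$-norm. Suppose that $\tilde y_t\le b-\underline d\mathbf 1$ for all $t$, and that the oracle error is at most $\delta_++\delta_\times\|p_t\|_1$, where $\alpha:=1-\delta_\times/\underline d>0$. There is an absolute constant $K$ such that, if $\epsilon\le1/2$ and
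\[
\underline d\,T\ge K\,W\ln^2T/(\alpha\epsilon)^2,
\]
then Algorithm~\ref{alg}, run with $b$ replaced by $b-\epsilon\alpha\underline d\mathbf 1$, satisfies $\sum_ty_t\le Tb$ with probability at least $1-2T^{-3}$. Its expected reward is at least $(1-\epsilon)^2\alpha z_R-\delta_+T-2/T$.
\end{corollary}

\section{Matching Limitations}\label{sec:lower}
The factor $\alpha$ in the reward is unavoidable, since an oracle may always return reward $\alpha$ when reward $1$ is available with the same impact. The next theorem shows that the violation is also nearly optimal, separately for each geometry.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,\epsilon_0>0$ with the following property. Fix any norm and any impact set $U$, and let $\Psi=\{0\}$, $0<\epsilon\le\epsilon_0$ and $T\ge m/\epsilon^2$. Consider a possibly randomized online algorithm that sees all of $\Omega_t$ before deciding. Suppose that, under uniform random permutation, it has $\bE[\Reward]\ge(1-\epsilon)z^*-1$ on every feasible instance satisfying Assumption~\ref{as:reg}. Then on one such instance,
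\[
\bE[\GoalVio]\ge\frac{c\,W(U)}{\epsilon\,\ln^{9/2}(2m)}.
\]
\end{theorem}

Theorems \ref{thm:main} and \ref{thm:lower} match up to logarithms when $\alpha$ is constant. We do not determine the optimal logarithmic factors, or whether the factor $1/\alpha$ in $V$ is necessary. We finish by showing that neither random order nor local feasibility can be dropped.

\begin{example}[Fixed order]
Consider any algorithm that chooses $p_t$ before seeing $\Omega_t$ and implements the oracle's answer. Work in the Euclidean plane with $\Psi=\{0\}$ and zero rewards. Let $\beta=T^{-1/2}$, and let $\sigma_1,\dots,\sigma_T$ be independent uniform signs. Starting from a unit vector $a_1$, put $a_{t+1}=(\cos\beta)a_t+\sigma_t(\sin\beta)a_t^\perp$, where $\perp$ denotes rotation by a right angle.

The set $\Omega_t$ offers the impacts $0$ and $\sigma_ta_t^\perp$. An exact oracle returns the second one whenever $\sigma_t\ip{p_t}{a_t^\perp}\le0$. This has probability at least $1/2$, because $\sigma_t$ is independent of $(p_t,a_t,w_{t-1})$. Therefore
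\[
\bE\ip{w_t}{a_{t+1}}\ge(\cos\beta)\,\bE\ip{w_{t-1}}{a_t}+\tfrac12\sin\beta.
\]
Since $\cos^T\beta\ge1/2$, we get $\bE\|w_T\|_2\ge\frac T4\sin\beta\ge\sqrt T/5$. Hence some fixed sequence of sets forces expected violation at least $\sqrt T/5$.
\end{example}

\begin{example}[Aggregate feasibility only]
Let $m=1$, $\Psi=\{0\}$, and let $T$ be large and even. All rewards are zero. Independently, each set is \emph{free} with probability $T^{-1/2}$, in which case it offers both impacts $\pm1$. Otherwise it forces a uniformly random sign. The instance is feasible exactly when the forced signs have a sum of absolute value at most the number of free sets.

Split off the last $\lfloor T/32\rfloor$ periods. By the central limit theorem and the law of large numbers, the following hold together with probability $\Omega(1)$. The first part has at least $\sqrt T/2$ free sets and a forced sum of absolute value at most $\sqrt T/4$. The last part has at most $\sqrt T/16$ free sets. Its forced sum has absolute value in $[\sqrt T/8,\sqrt T/4]$, and it does not oppose the sign of the algorithm's total at the split. On this event the instance is feasible and $\GoalVio\ge\sqrt T/16$. Feasibility does not depend on the order, so every online algorithm has $\bE[\GoalVio]=\Omega(\sqrt T)$ on some feasible instance in random order.
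\end{example}

\newpage
\appendix
\section{Some Supporting Inequalities}
For a continuous function $F:\mP\to\bR$, not necessarily concave, define
\[
\Phi(F):=\bE_g\max_{q\in\mP}\{F(q)+R\ip qg\}.
\]
The convex function $z\mapsto\max_q\{F(q)+\ip qz\}$ is differentiable almost everywhere. Where it is differentiable, the maximizer is unique and equals the gradient. We denote this maximizer by $\hat q_F(z)$ and abbreviate $\hat q_F:=\hat q_F(Rg)$. In particular, $q_t=\bE_g\hat q_{G_t}\in\mP$. For $u\in U$, let
\[
f_u(q):=\ip qu-5\eta\ip qu_-.
\]
We use $\eta\le1/45$, $L\ge1$, and $|\ip qu|\le1$ on $\mP\times U$ without further mention.

\begin{lemma}\label{lem:ineq}
Let $F$ and $f$ be continuous on $\mP$, and let $u\in U$.
\begin{enumerate}
\item The functional $\Phi$ is convex, $\Phi(0)\le RW$, $\max F\le\Phi(F)$, and
\[
\Phi(F+f)-\Phi(F)\le\bE_gf(\hat q_{F+f}).
\]
\item Let $f(q)=\varphi(\ip qu)$, where $\varphi$ has Lipschitz constant less than $2$. For either choice of sign,
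\[
(1-\eta)\bE_g\ip{\hat q_F}u_\pm-\tfrac1T\le\bE_g\ip{\hat q_{F+f}}u_\pm\le(1+\eta)\bE_g\ip{\hat q_F}u_\pm+\tfrac1T.
\]
\item $\Phi(F+f_u)-\Phi(F)\le\theta^{-1}\ln\big(1+\eta\ip{\bE_g\hat q_F}u\big)+3/T$.
\end{enumerate}
\end{lemma}
\begin{proof}
In part 1, convexity and the bound on $\Phi(0)$ are immediate, and $\max F\le\Phi(F)$ follows from $\bE g=0$. For the last claim, use $\hat q_{F+f}$ as a feasible point in the definition of $\Phi(F)$.

For part 2, we first compare two Gaussian laws. Under $N(\pm2u,R^2\Sigma)$, the log-likelihood ratio against $N(0,R^2\Sigma)$ has distribution $N(\beta^2/2,\beta^2)$, where
\[
\beta=2\sqrt{u^\top\Sigma^{-1}u}/R\le\eta/(4\sqrt L).
\]
Except with probability $1/T$, it is therefore at most $\beta^2/2+\beta\sqrt{2L}\le\eta/2\le\ln(1+\eta)$. Hence every measurable $\chi:\bR^m\to[0,1]$ satisfies
\begin{equation}\label{eq:shift}
\bE_g\chi(Rg\pm2u)\le(1+\eta)\bE_g\chi(Rg)+1/T.
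\end{equation}
Now let $q'=\hat q_{F+f}(z)$ and $q''=\hat q_F(z+2u)$. Comparing each of these points with the other in its own maximization problem, and adding, gives
\[
f(q')-f(q'')\ge2\ip{q'-q''}u.
\]
The Lipschitz bound then forces $\ip{q'}u\le\ip{q''}u$. The same argument applies with $-u$ in place of $u$, so for almost every $z$,
\[
\ip{\hat q_F(z-2u)}u\le\ip{\hat q_{F+f}(z)}u\le\ip{\hat q_F(z+2u)}u.
\]
Applying \eqref{eq:shift} to $\chi(z)=\ip{\hat q_F(z)}u_\pm$ proves the upper bound. The lower bound follows by applying the upper bound to the pair $(F+f,-f)$.

For part 3, put $X=\ip{\hat q_F}u$ and $\xi=\bE_gX\in[-1,1]$. We have $f_u(q)=\ip qu_+-(1+5\eta)\ip qu_-$ and $(1+5\eta)(1-\eta)\ge1+3\eta$. Parts 1 and 2 give
\begin{align*}
\Phi(F+f_u)-\Phi(F)&\le(1+\eta)\bE_gX_+-(1+3\eta)\bE_gX_-+3/T\\
&=(1+2\eta)\xi-\eta\,\bE_g|X|+3/T.
\end{align*}
On the other hand, $\ln(1+a)\ge a-\frac23a^2$ for $|a|\le1/4$. Thus
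\[
\theta^{-1}\ln(1+\eta\xi)\ge(1+2\eta)\xi-\eta\xi^2\ge(1+2\eta)\xi-\eta\,\bE_g|X|,
\]
which proves the claim.~\qed
\end{proof}

\section{Proofs}\label{apd:proofs}

\subsection{Proof of Lemma \ref{lem:vio}}
\begin{proof}
We have $\omega_{t,t}=1$ and $\omega_{j,t-1}=(1+2/n_t)\omega_{j,t}$. Therefore $G_1=0$ and
\begin{equation}\label{eq:rec}
G_t=G_{t-1}+f_{u_{t-1}}+\frac{10\eta}{n_t}H_t,\qquad t\ge2.
\end{equation}
By optimality, $G_t(\hat q_{G_t})+R\ip{\hat q_{G_t}}g\ge G_t(q_t)+R\ip{q_t}g$. Take expectations over $g$. The linear parts of $G_t$ cancel because $q_t=\bE_g\hat q_{G_t}$, and we obtain
\[
5\eta\,\bE_gH_t(\hat q_{G_t})\le5\eta H_t(q_t)+RW.
\]
Combining this with \eqref{eq:rec} and part 1 of Lemma~\ref{lem:ineq} gives
\[
\Phi(G_t)-\Phi(G_{t-1}+f_{u_{t-1}})\le\frac{10\eta H_t(q_t)+2RW}{n_t}.
\]
Part 3 of the same lemma gives
\[
\Phi(G_t+f_{u_t})-\Phi(G_t)\le\theta^{-1}\ln(1+\eta\ip{q_t}{u_t})+3/T.
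\]
Since $H_T\le1$, we have $\ip q{w_T}\le G_T(q)+f_{u_T}(q)+10\eta$ on $\mP$. By \eqref{eq:vio}, it follows that $\GoalVio\le\Phi(G_T+f_{u_T})+1$. Summing the increments of $\Phi$ yields
\[
\GoalVio\le4+RW+\sum_{t=1}^T\Big[\theta^{-1}\ln(1+\eta\ip{q_t}{u_t})+\frac{10\eta H_t(q_t)+2RW}{n_t}\Big].
\]
Because $H_t\ge0$ and $\eta/\theta=1+2\eta$, the definition of $c_t$ implies
\[
\frac{10\eta H_t(q_t)}{n_t}\le\theta^{-1}\eta c_t+\frac{(1+2\eta)\Gamma}{n_t}.
\]
Finally, $\ln(M_t/M_{t-1})=\eta c_t+\ln(1+\eta\ip{q_t}{u_t})$ and $\sum_t1/n_t\le2L$. Hence
\[
\GoalVio\le\theta^{-1}\ln(M_T/M_0)+4+RW+2L\big(2RW+(1+2\eta)\Gamma\big).
\]
The claim follows from $\max\{4,RW\}\le\Gamma/3$.~\qed
\end{proof}

\subsection{Proof of Lemma \ref{lem:sample}}
\begin{proof}
Condition on the oracle's seed. Fix $t$ and write $n=n_t$.

\paragraph{Inequality \eqref{eq:good1}.} We claim that each fixed set $B\subseteq\{1,\dots,t-1\}$ with $|B|\le n$ satisfies, with probability at least $1-T^{-5}$,
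\begin{equation}\label{eq:block}
\sum_{j\in B}\ip q{u_j}_-\le2S_t(q)+4(RW+6L)\qquad\text{for all }q\in\mP.
\end{equation}
Match each $j\in B$ with a distinct period $j'\ge t$. Condition on the values of $\pi$ at all unmatched periods, and on the unordered pairs $\{\pi(j),\pi(j')\}$. The orientations of these pairs are then independent fair coins, which we reveal in increasing order of $j$.

Let $u'_j$ be the value that $u_j$ would take if, after the same first $j-1$ arrivals, the set $Z_{\pi(j')}$ arrived at time $j$. The earlier coins determine the first $j-1$ arrivals, because every partner $j'$ is at least $t$. They therefore determine $p_j$, $v_j$ and the unordered pair $\{u_j,u'_j\}$. The coin at $j$ orders this pair uniformly at random.

Start from $F=0$. For each $j\in B$ in increasing order, replace $F$ by
\[
F^+=F+\tfrac14\ip\cdot{u_j}_--\tfrac12\ip\cdot{u'_j}_-.
\]
Let $a_j=\bE_g\ip{\hat q_F}{u_j}_-$ and $a'_j=\bE_g\ip{\hat q_F}{u'_j}_-$, both of which lie in $[0,1]$. Parts 1 and 2 of Lemma~\ref{lem:ineq} give
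\begin{align*}
\Phi(F^+)&\le\tfrac12\Phi\big(F+\tfrac12\ip\cdot{u_j}_-\big)+\tfrac12\Phi\big(F-\ip\cdot{u'_j}_-\big)\\
&\le\Phi(F)+\tfrac{1+\eta}4a_j-\tfrac{1-\eta}2a'_j+\tfrac1T
\ \le\ \Phi(F)+0.3a_j-0.45a'_j+\tfrac1T.
\end{align*}
Given the earlier coins, the expectation of $\exp(0.3a_j-0.45a'_j)$ equals
\[
e^{-0.075(a_j+a'_j)}\cosh\big(0.375(a_j-a'_j)\big).
\]
This is at most $1$, since $\cosh a\le e^{a^2/2}$, $0.375^2/2<0.075$ and $(a_j-a_j')^2\le a_j+a'_j$. By Markov's inequality, $\sum_{j\in B}(0.3a_j-0.45a'_j)\le5L$ with probability at least $1-T^{-5}$. In that case the final function $F$ satisfies
\[
\max F\le\Phi(F)\le RW+5L+1\le RW+6L.
\]
By \eqref{eq:cert}, $\ip q{u'_j}_-\le s_{j'}(q)$, so $\sum_{j\in B}\ip q{u'_j}_-\le S_t(q)$. This proves \eqref{eq:block}.

Now partition $\{1,\dots,t-1\}$ into the sets $B_k=\{j:kn<n_j\le(k+1)n\}$ for $k\ge1$. For $j\in B_k$,
\[
\omega_{j,t}\le\frac n{kn+1}\cdot\frac{n+1}{kn+2}\le\frac1k\cdot\frac2{k+1}.
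\]
These bounds sum to $2$ over $k$. Thus \eqref{eq:block} for all nonempty $B_k$ implies \eqref{eq:good1}.

\paragraph{Inequality \eqref{eq:good2}.} The vectors $(u^*_\tau)_{\tau\ge t}$ form a sample of size $n$, drawn without replacement from a fixed population $\bar u_1,\dots,\bar u_T\in U$ whose mean lies in $C$. For $\mu\in\bR^T$, let
\[
Y(\mu):=\max_{q\in\mP}\sum_i\mu_if_{\bar u_i}(q).
\]
First draw indices $i_1,\dots,i_n$ with replacement, and let $\mu$ be their vector of multiplicities. With $F_k=\sum_{j\le k}f_{\bar u_{i_j}}$, parts 1 and 3 of Lemma~\ref{lem:ineq} give
\[
e^{\theta Y(\mu)}\le e^{\theta(RW+3)}\prod_{k=1}^n\big(1+\eta\ip{\bE_g\hat q_{F_{k-1}}}{\bar u_{i_k}}\big).
\]
Each factor is positive. It has conditional mean at most $1$, because $\bE_g\hat q_{F_{k-1}}\in C^\circ$. Hence $\bE e^{\theta Y(\mu)}\le e^{\theta(RW+3)}$.

We pass to sampling without replacement by Hoeffding's argument \cite{hoeffding}. Choose $I$ uniformly among the $n$-element sets that contain the support of $\mu$. By symmetry, $I$ is a uniform $n$-element set and $\bE[\mu\mid I]=\mathbf 1_I$. Since $e^{\theta Y}$ is convex, Jensen's inequality gives $\bE e^{\theta Y(\mathbf 1_I)}\le e^{\theta(RW+3)}$. Therefore, with probability at least $1-T^{-5}$,
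\[
\max_{q\in\mP}\sum_{\tau\ge t}f_{u^*_\tau}(q)\le RW+3+5L/\theta\le RW+6L/\eta.
\]
By \eqref{eq:cert}, $\sum_{\tau\ge t}\ip q{u^*_\tau}_-\le S_t(q)$, and \eqref{eq:good2} follows.

Over all $t$, we have used at most $\sum_tt\le T^2$ events, each of which fails with probability at most $T^{-5}$.~\qed
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
We have $M_t=\Lambda_t+\ip{p_t}{u_t}$ and $h_\Psi(p_t)=\ip{p_t}{v_t}$. The oracle guarantee \eqref{eq:oracle} can therefore be written as
\begin{equation}\label{eq:step}
M_t-r_t\le\Lambda_t-\alpha\ell_t(p_t)+\delta_+.
\end{equation}

\paragraph{Arbitrary order.} Since $H_t\le n_t$, we have $c_t\le10\eta$. By \eqref{eq:step} and $\ell_t\ge0$, we get $M_t\le e^{10\eta^2}M_{t-1}+1+\delta_+$, and so $M_T/M_0\le T^4e^{10\eta^2T}$. Lemma~\ref{lem:vio} gives
\[
\GoalVio\le10\eta(1+2\eta)T+4L/\theta+5\Gamma L\le\alpha\epsilon T/4+O(V).
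\]

\paragraph{Random order.} Let $\mF_t$ be generated by the seed and $\pi(1),\dots,\pi(t)$. Let $\mG_t$ be the event that \eqref{eq:good1} and \eqref{eq:good2} hold at time $t$ for all $q\in\mP$. The first $t-1$ arrivals determine which sets remain, so $\mG_t\in\mF_{t-1}$.

For every $\tau$ and $p\in C^\circ$, we have both $\ell_\tau(p)\ge r^*_\tau-\ip p{u^*_\tau}$ and $\ell_\tau(p)\ge s_\tau(p)$. We average these bounds with weights $1-\epsilon$ and $\epsilon$ at $p=p_t=\eta\Lambda_tq_t$. Given $\mF_{t-1}$, the set $\Omega_t$ is uniform among the remaining sets, and hence
\[
\bE[\ell_t(p_t)\mid\mF_{t-1}]\ge(1-\epsilon)\bE[r^*_t\mid\mF_{t-1}]+\frac{\eta\Lambda_t}{n_t}D_t,
\]
where $D_t:=\epsilon S_t(q_t)-(1-\epsilon)\sum_{\tau\ge t}\ip{q_t}{u^*_\tau}$. On $\mG_t$, we apply \eqref{eq:good2} with $\alpha\epsilon=45\eta$, and then \eqref{eq:good1}, to obtain
\begin{align*}
\alpha D_t&\ge40\eta S_t(q_t)-RW-6L/\eta\\
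&\ge10\eta H_t(q_t)-80\eta(RW+6L)-RW-6L/\eta\\
&\ge10\eta H_t(q_t)-\Gamma\ =\ n_tc_t.
\end{align*}
The last inequality uses $80\eta\le2$ and $12L\le L/\eta$. Substituting into \eqref{eq:step} shows that, on $\mG_t$,
\begin{align*}
\bE\big[M_t+(1-\epsilon)\alpha r^*_t-\delta_+-r_t\mid\mF_{t-1}\big]&\le\Lambda_t(1-\eta c_t)\\
&=M_{t-1}e^{\eta c_t}(1-\eta c_t)\ \le\ M_{t-1}.
\end{align*}

Let $\kappa$ be the largest $t\in\{0,\dots,T\}$ such that $\mG_1,\dots,\mG_t$ all hold. Then $\{\kappa\ge t\}\in\mF_{t-1}$, and $\bP(\kappa<T)\le T^{-3}$ by Lemma~\ref{lem:sample}. Multiplying the last inequality by the indicator of $\{\kappa\ge t\}$, summing over $t$ and taking expectations gives
\begin{equation}\label{eq:super}
\bE M_\kappa+(1-\epsilon)\alpha\,\bE\sum_{t\le\kappa}r^*_t\ \le\ \frac1T+\delta_+T+\bE[\Reward].
\end{equation}
Since $\sum_{t\le T}r^*_t=z_R\le T$, we have $\bE\sum_{t\le\kappa}r^*_t\ge z_R-T^{-2}$. Dropping the positive term $\bE M_\kappa$ from \eqref{eq:super} proves the reward bound.

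Dropping the second term instead gives $\bE M_\kappa\le1/T+T^2+T\le2T^2$. By Markov's inequality, with probability at least $1-2T^{-3}$ we have $\kappa=T$ and $M_T\le2T^5$. Then $\ln(M_T/M_0)\le7L$, and Lemma~\ref{lem:vio} yields
\[
\GoalVio\le7L/\theta+5\Gamma L=O(V).
\]
The bound in expectation follows because $\GoalVio\le\|w_T\|\le T$ always.~\qed
\end{proof}

\subsection{Proof of Corollary \ref{cor:hard}}
\begin{proof}
Let $\gamma=\epsilon\alpha\underline d\le1$. The tightened instance has slack $\underline d-\gamma$. By Remark~\ref{rem:oracle}, it satisfies Assumption~\ref{as:oracle} with
\[
\alpha'=1-\frac{\delta_\times}{\underline d-\gamma}=\frac{(1-\epsilon)\alpha}{1-\gamma/\underline d}\ge\frac\alpha2.
\]
Mix an optimal convexified solution with the points $(\tilde r_t,\tilde x_t,\tilde y_t)$, giving the latter weight $\gamma/\underline d$. The mixture is feasible for the tightened instance, whose value $z'_R$ is thus at least $(1-\gamma/\underline d)z_R$. Hence $\alpha'z'_R\ge(1-\epsilon)\alpha z_R$.

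The new impact set $U+[-\gamma,\gamma]\mathbf 1$ has radius at most $2$, and the matrix $2\Sigma+2\cdot\mathbf 1\mathbf 1^\top$ is admissible for it. The corresponding width is at most $\sqrt2(W+1)=O(W)$. We rescale the norm and run the algorithm with these parameters. Theorem~\ref{thm:main} gives the stated reward. With probability at least $1-2T^{-3}$, it also bounds the violation of the tightened constraints by $O(W\ln^2T/(\alpha\epsilon))$. This is at most $\gamma T$ when $K$ is large enough.~\qed
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
We first find impacts that cannot cancel one another. We then place an independent selection problem, in the spirit of \cite{kleinberg}, along each of them.

\begin{lemma}\label{lem:ell1}
There exist $k\le m$, vectors $a_1,\dots,a_k\in U$ and $\gamma>0$ such that
\[
\Big\|\sum_i\xi_ia_i\Big\|\ge\gamma\|\xi\|_1\quad\text{for all }\xi\in\bR^k,\qquad k\gamma=\Omega\big(W(U)/\ln^{9/2}(2m)\big).
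\]
\end{lemma}
\begin{proof}
For a finite set $A$ spanning $\bR^m$, define $W(A)$ as in Section~\ref{sec:prob}. Its hereditary discrepancy is $\hd(A):=\max_{S\subseteq A}\min_{\sigma\in\{\pm1\}^S}\|\sum_{a\in S}\sigma_aa\|$. For a nonempty linearly independent $S\subseteq A$, let $K_S:=\{\xi\in\bR^S:\|\sum_{a\in S}\xi_aa\|\le1\}$. Let $\nu(A):=\max_S\vol(K_S)^{-1/|S|}$. We use three published results.
\begin{enumerate}
\item[(a)] \cite{dadush}: $W(A)=O(\ln^{5/2}(2m))\hd(A)$ and $\hd(A)=O(\ln(2m))\,\nu(A)$.
\item[(b)] \cite{bourgain}: a symmetric convex body $K\subset\bR^d$ and its polar body satisfy $(\vol(K)\vol(K^\circ))^{1/d}=\Omega(1/d)$.
\item[(c)] \cite{mendelson}: let $0<\beta<1$, and suppose that covering $X\subseteq[-1,1]^d$ by Euclidean balls of radius $\beta\sqrt d$ takes at least $N$ balls. Then some set $I$ of $\Omega(\ln N/\ln(2/\beta))$ coordinates is shattered with a margin $\gamma=\Omega(\beta)$. That is, there is $h\in\bR^I$ such that for every $\sigma\in\{\pm1\}^I$, some $\zeta\in X$ has $\sigma_i(\zeta_i-h_i)\ge\gamma$ for all $i\in I$.
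\end{enumerate}
Choose a finite symmetric set $A\subseteq U$ that contains a vector of norm $1$ and satisfies $U\subseteq2\conv(A)$. Then $W(U)\le2W(A)$. Let $S$ attain $\nu:=\nu(A)$, and put $d=|S|\le m$. A single unit vector shows that $\nu\ge1/2$. We also have $\nu\le d/2$, because $K_S$ contains the unit $\ell_1$-ball.

The polar body is $K_S^\circ=\{(\ip qa)_{a\in S}:\|q\|_*\le1\}\subseteq[-1,1]^d$, and (b) gives $\vol(K_S^\circ)^{1/d}=\Omega(\nu/d)$. A ball of radius $\beta\sqrt d$ has volume at most $(\sqrt{2\pi e}\,\beta)^d$. So if $\beta$ is a sufficiently small constant multiple of $\nu/d$, at least $e^d$ such balls are needed to cover $K_S^\circ$. By (c), some $k=\Omega(d/\ln(2m))$ elements $a_1,\dots,a_k$ of $S$ are shattered with margin $\gamma=\Omega(\nu/d)$.

Given $\xi\in\bR^k$, take dual vectors $q^+$ and $q^-$ that realize the sign pattern of $\xi$ and its opposite. Then
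\[
\Big\|\sum_i\xi_ia_i\Big\|\ge\frac12\sum_i\xi_i\ip{q^+-q^-}{a_i}\ge\gamma\|\xi\|_1.
\]
Finally, $k\gamma=\Omega(\nu/\ln(2m))$, and (a) completes the proof.~\qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:lower}]
Take $a_1,\dots,a_k$ from Lemma~\ref{lem:ell1}, and let $N$ be a large even integer with $kN\le T$. For each \emph{type} $i\le k$, create $N$ sets. Give each set an independent label $b$, which is $0$ with probability $N^{-1/2}$ and a uniform sign otherwise. A set of type $i$ with label $b$ is
\[
\big\{\big((1+b\sigma)/2,\ \sigma,\ \sigma a_i\big):\sigma=\pm1\big\}.
\]
The other $T-kN$ sets are $\{(0,0,0)\}$. Assumption~\ref{as:reg} holds. Since the $a_i$ are linearly independent, the offline constraint says that the signs chosen within each type sum to zero.

Fix a type $i$. Let $A$ be the sum of its labels, and let $F$ be the number of its labels that are zero. Let $X_i$ be the sum of the signs chosen for this type, and let $J_i$ be the number of choices with $\sigma=-b$. The reward from this type is $N-F/2-J_i$, and
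\begin{equation}\label{eq:lb1}
|X_i|+2J_i\ge\Big|A+\sum_{t:\,b_t=0}\sigma_t\Big|\ge(|A|-F)_+,
\end{equation}
where $t$ ranges over the arrivals of type $i$. Since $A\equiv F\pmod2$, an offline solution can achieve $X_i=0$ with $J_i=J_i^*:=(|A|-F)_+/2$. This is optimal by \eqref{eq:lb1}. Thus the instance is always feasible, and $z^*-\Reward=\sum_i(J_i-J_i^*)$.

Subtracting $2J_i^*$ in \eqref{eq:lb1} gives
\begin{equation}\label{eq:lb2}
|X_i|+2(J_i-J_i^*)\ge2\,\big|\{t:b_t=0,\ \sigma_tA>F\}\big|.
\end{equation}
Indeed, the right-hand side vanishes if $|A|\le F$. Otherwise it equals $F+\operatorname{sign}(A)\sum_{t:\,b_t=0}\sigma_t$, which is the middle term of \eqref{eq:lb1} minus $2J_i^*$.

Consider the $j$-th arrival of type $i$, where $j\le N/2$, and let $\sigma$ be the sign chosen for it. Let $A'$ and $F'$ be the label sum and the number of zero labels among the first $j-1$ arrivals of this type. Then $\bE[|A'|+F']\le2\sqrt N$. So with probability at least $\frac12N^{-1/2}$, we have $|A'|+F'\le4\sqrt N$ and the $j$-th label is zero. On this event,
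\[
\sigma A-F\ge-4\sqrt N-1+\sum_{\text{later labels }b}\big(\sigma b-\mathbf 1\{b=0\}\big).
\]
Given the history and $\sigma$, the last sum has between $N/2$ and $N$ independent terms. Each term is $\pm1$ and has mean $-N^{-1/2}$. By the Berry--Esseen theorem, the sum exceeds $5\sqrt N$ with probability at least an absolute constant once $N$ is large enough. In that case $\sigma A>F$. Summing over $j\le N/2$, the right-hand side of \eqref{eq:lb2} has expectation at least $c_1\sqrt N$ for an absolute constant $c_1\in(0,1]$.

The reward guarantee and $z^*\le kN$ imply $\bE[z^*-\Reward]\le\epsilon kN+1$. Summing \eqref{eq:lb2} over the types gives
\[
\bE\|X\|_1\ge c_1k\sqrt N-2\epsilon kN-2.
\]
Let $N$ be the largest even integer not exceeding $(c_1/(4\epsilon))^2$. Then $kN\le m/\epsilon^2\le T$, and $\bE\|X\|_1=\Omega(k/\epsilon)$ when $\epsilon_0$ is small enough. By Lemma~\ref{lem:ell1},
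\[
\bE[\GoalVio]=\bE\Big\|\sum_iX_ia_i\Big\|\ge\gamma\,\bE\|X\|_1=\Omega\Big(\frac{W(U)}{\epsilon\ln^{9/2}(2m)}\Big).
\]
This expectation includes the labels, so some fixed choice of labels attains the bound.~\qed
\end{proof}

\end{document}
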